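\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{fullpage}
\usepackage{url}

\begin{document}
\mainmatter

\title{On the Hardness of Coloring $t$-strong Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A graph is $t$-strong, or inductively $t$-independent, if each of its induced subgraphs has a vertex with at most $t$ pairwise non-adjacent neighbors. A greedy algorithm colors such a graph with at most $t(\chi-1)+1$ colors, and several wireless scheduling algorithms rest on this bound. Here it is asked whether any polynomial-time algorithm has a better guarantee. It is shown that for all fixed $t\geq 2$ and $k\geq 3$ it is NP-hard to distinguish $k$-colorable $t$-strong graphs from those with chromatic number $t(k-1)+1$. Thus not a single color can be saved, unless $\mathrm{P}=\mathrm{NP}$. This exact result uses the NP-hardness of coloring $3$-colorable graphs with any constant number of colors, established in two 2026 preprints, and in turn implies it. Without those preprints the same bound is proven up to an additive term $O(t\log t)$, which already shows that the approximation threshold is exactly $t$ for every $t\geq 2$.
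\end{abstract}

\section{Introduction}

A common way to schedule transmissions in a wireless network is to describe the interference by a conflict graph and to color this graph. The vertices are the communication links, two links are adjacent when they disturb each other too much, and each color class is served in one or several time slots. The quality of the schedule then depends on how well the conflict graph can be colored.

Arbitrary graphs are hard to color even approximately, but conflict graphs have some structure. In a study of the mean power assignment in the SINR model, Tonoyan~\cite{tonoyan} calls a graph \emph{$t$-strong} if every induced subgraph has a vertex whose neighborhood in that subgraph contains no independent set of more than $t$ vertices. He shows that in doubling metrics the conflict graphs of the mean power assignment are $t$-strong for a constant $t$, and that Hochbaum's greedy algorithm~\cite{hochbaum} colors any $t$-strong graph $G$ with at most
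\begin{equation}\label{E:greedy}
t(\chi(G)-1)+1
\end{equation}
colors, where $\chi(G)$ is the chromatic number.

One may well expect (\ref{E:greedy}) to be improvable. The algorithm looks only at vertex degrees. Moreover, if the condition on the neighborhood holds at \emph{every} vertex, i.e. if $G$ has no induced $K_{1,t+1}$, then the maximum degree is at most $t(\chi(G)-1)$. In that case the constructive version of Brooks' theorem~\cite{lovasz} saves a color whenever $t\geq2$ and $\chi(G)\geq 3$. So we ask: for which $t$, $k$ and $K$ can a $k$-colorable $t$-strong graph be colored with $K$ colors in polynomial time?

\textit{Related Work.}
The $t$-strong graphs are the \emph{inductively $t$-independent} graphs of Akcoglu et al.~\cite{akcoglu} and of Ye and Borodin~\cite{ye}. For $t=1$ they are the chordal graphs, and for constant $t$ they include planar graphs, line graphs and disk graphs. The $t$-approximation for coloring also appears in~\cite{ye} and, for the subclass of \emph{$t$-simplicial} graphs, in~\cite{kammer}. The argument was used earlier for unit disk graphs~\cite{marathe}. It is the coloring step in the later scheduling algorithms of Halld\'orsson and Tonoyan~\cite{htgraphs,htprice}. For independent set problems in these classes see~\cite{chekuri}, and for lower bounds on the independent set problem in $K_{1,t+1}$-free graphs see~\cite{lee}.

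For coloring, we know of no earlier lower bound that matches the factor $t$ for any $t\geq2$. Line graphs are $2$-strong, so Holyer's theorem~\cite{holyer} excludes factors below $4/3$. Graphs of maximum degree $t$ are $t$-strong as well, but they cannot give a matching bound, since a non-bipartite graph of this kind is easily colored within a factor $(t+1)/3$ of the optimum.

More is known about unrestricted graphs. Building on a result of Huang~\cite{huang}, Wrochna and \v{Z}ivn\'y~\cite{wrochna} proved that coloring $k$-colorable graphs with $\binom{k}{\lfloor k/2\rfloor}-1$ colors is NP-hard for $k\geq4$. Two recent preprints~\cite{fei,openai} prove that coloring $3$-colorable graphs with any constant number of colors is NP-hard. These results are the starting points of our reductions. They do not concern $t$-strong graphs, and the difficulty is to make the instances $t$-strong while keeping the whole gap that (\ref{E:greedy}) allows.

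\textit{About This Paper.}
We first show, using~\cite{wrochna}, that for every fixed $t\geq2$ no polynomial-time algorithm improves on (\ref{E:greedy}) by more than $O(t\log t)$ colors, unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{T:threshold}). In particular, no factor below $t$ is achievable. Then, using~\cite{fei,openai}, we answer the question above completely: for fixed $K\geq k\geq3$ the problem is polynomial if $K>t(k-1)$ and NP-hard otherwise (Theorem~\ref{T:exact} and Corollary~\ref{C:dichotomy}). The hard instances are $t$-simplicial and come with their vertex order. They are also conflict graphs of the mean power assignment, though in metrics of unbounded doubling dimension, so no hardness is claimed for fading metrics.

The proof has two parts. One is an operation that adds one to the chromatic number of a yes-instance and $t$ to that of a no-instance, and keeps the graph $t$-simplicial. The other is an exact treatment of the case $k=3$. Both use graphs built in rounds, where a new vertex is attached to every admissible set of old ones. This way of forcing colors goes back to Zykov~\cite{zykov} and Descartes~\cite{descartes}, and is familiar from on-line coloring~\cite{gyarfas}. Recovering a coloring of the input from sets of colors is in the spirit of the arc graph argument of Harner and Entringer~\cite{harner}, which is also used in~\cite{wrochna}.

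\section{Problem Formulation and Preliminaries}

\subsection{$t$-strong and $t$-simplicial Graphs}

All graphs are finite and simple, and all colorings are proper. An \emph{ordered graph} is a graph together with a linear order of its vertices. The \emph{back-neighborhood} of a vertex is the set of its neighbors that precede it, and its \emph{back-degree} is the size of this set. If all back-degrees are at most $p$, then coloring greedily along the order uses at most $p+1$ colors.

An ordered graph is \emph{$t$-simplicial} if every back-neighborhood is a union of $t$ cliques, some of which may be empty. Such a graph is $t$-strong: in any induced subgraph the last vertex has the required property.

\begin{theorem}\label{T:greedy}\cite[Section 5.1]{tonoyan}
Hochbaum's algorithm runs in linear time and colors a $t$-strong graph $G$ with at most $t(\chi(G)-1)+1$ colors.
\end{theorem}

The reason is that every induced subgraph has a vertex whose neighborhood splits into $\chi(G)-1$ independent sets, each of size at most $t$.

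\subsection{Gap Coloring Problems}

For integers $k\leq K$, the problem $\mathrm{Gap}(k,K)$ is to distinguish graphs with $\chi\leq k$ from graphs with $\chi>K$. NP-hardness refers to polynomial-time many-one reductions from SAT. A polynomial-time algorithm that colors each $k$-colorable graph of some class with $K$ colors also solves $\mathrm{Gap}(k,K)$ on this class: one runs it for the allotted time and checks the output.

We use the following two results.

\begin{theorem}\label{T:wz}\cite[Theorem 2.6]{wrochna}
For each $j\geq4$ the problem $\mathrm{Gap}\bigl(j,\binom{j}{\lfloor j/2\rfloor}-1\bigr)$ is NP-hard.
\end{theorem}

\begin{theorem}\label{T:three}\cite[Corollary 1.7]{fei}, \cite{openai}
For each $K\geq3$ the problem $\mathrm{Gap}(3,K)$ is NP-hard.
\end{theorem}

Theorem~\ref{T:three} is taken from preprints. It is used only for Theorem~\ref{T:exact} and the statements derived from it. Throughout the paper $t$ and $k$ are constants, and the degrees of the polynomials bounding our reductions depend on them.

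\section{Unfolding a Graph}

Algorithm~\ref{A:unfold} turns an arbitrary graph $H$ into a $t$-simplicial graph. Each vertex of the output carries a \emph{label}, which is a vertex of $H$. We will need only the values $s=1$ and $s=2$ of the clique size $s$.

\begin{algorithm}\caption{Unfolding a graph.}\label{A:unfold}
\begin{enumerate}
\item Input: a graph $H$ and positive integers $t$, $s$, $T$
\item Let $U_0$ be the graph with no vertices
\item For $r=0,1,\dots,T-1$ obtain $U_{r+1}$ from $U_r$ as follows. Consider all pairs $(x,X)$, where $x\in V(H)$ and $X\subseteq V(U_r)$, such that
\begin{itemize}
\item $X$ is a union of $t$ cliques of $U_r$, each with at most $s$ vertices (possibly none), and
\item the label of each vertex of $X$ is adjacent to $x$ in $H$.
\end{itemize}
For each such pair add a new vertex with label $x$, and join it to the vertices of $X$
\item Output $U_T$, with the vertices ordered by the time of their creation
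\end{enumerate}
\end{algorithm}

Each $U_r$ is an induced subgraph of $U_{r+1}$. Since $X=\emptyset$ is allowed, every label occurs already in $U_1$.

\begin{lemma}\label{L:unfold}
For fixed $t$, $s$ and $T$, Algorithm~\ref{A:unfold} runs in polynomial time. Its output is $t$-simplicial and has back-degrees at most $st$. Adjacent vertices have adjacent labels, so $\chi(U_T)\leq\chi(H)$.
\end{lemma}
\begin{proof}
Round $r$ examines at most $|V(H)|\cdot(|V(U_r)|+1)^{st}$ pairs, and the number of rounds is constant. The back-neighborhood of the vertex created for $(x,X)$ is $X$, which gives the claims about back-neighborhoods and labels. Giving each vertex the color of its label turns a coloring of $H$ into a coloring of $U_T$. \qed
\end{proof}

Let $W(G)$ denote the unfolding of a graph $G$ with $s=1$ and $T=t+1$. A coloring of $G$ yields a coloring of $W(G)$ in which each label has one color. The next lemma shows that if $\chi(G)$ is large, then every economical coloring of $W(G)$ is far from this.

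\begin{lemma}\label{L:label}
If $\chi(G)>tK$, then in every coloring of $W(G)$ with at most $K$ colors some label receives more than $t$ different colors.
\end{lemma}
\begin{proof}
Suppose that $W(G)$ is colored with colors from $\{1,\dots,K\}$ and that every label receives at most $t$ colors. Let $C_r(v)$ be the set of colors of the vertices of $U_r$ with label $v$. We have
\[
\emptyset\neq C_1(v)\subseteq C_2(v)\subseteq\dots\subseteq C_{t+1}(v)\quad\mbox{and}\quad |C_{t+1}(v)|\leq t,
\]
so there is an index $r=r(v)\in\{1,\dots,t\}$ with $C_r(v)=C_{r+1}(v)$.

We claim that some color $a(v)\in C_r(v)$ belongs to $C_r(u)$ for no neighbor $u$ of $v$. Otherwise, for each color in $C_r(v)$ choose a vertex of $U_r$ that has this color and a label adjacent to $v$. The chosen vertices form a set $X$ of size at most $t$. The vertex created for $(v,X)$ in $U_{r+1}$ has label $v$ and a color outside $C_r(v)$, which contradicts $C_r(v)=C_{r+1}(v)$.

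Give $v$ the color $(r(v),a(v))$. If adjacent vertices $u$ and $v$ had the same color $(r,a)$, then $a\in C_r(u)$, contrary to the choice of $a(v)$. Hence $\chi(G)\leq tK$. \qed
\end{proof}

\section{Gaining $t$ Colors for the Price of One}

The usual way to pass from $k$ to $k+1$ in a gap coloring problem is to add a vertex adjacent to all others~\cite[Remark 3.4]{wrochna}. This raises the chromatic number by one in both cases. A $t$-simplicial graph has room for $t$ such vertices, because each of the $t$ cliques of a back-neighborhood can absorb one of them. We need these vertices to share a color in the yes-case and to have $t$ different colors in the no-case, and Lemma~\ref{L:label} provides this.

Let $F$ be an ordered graph and let $G$ be a graph. The ordered graph $F*G$ is constructed as follows. Start with $W(G)$. For every set $X$ of $t$ vertices of $W(G)$ that all have the same label, add a separate copy $F_X$ of $F$ and join each of its vertices to each vertex of $X$. In the order of $F*G$ the vertices of $W(G)$ come first, and the copies follow one after another. Both $W(G)$ and the copies keep their own order.

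\begin{lemma}\label{L:step}
Let $F$ be $t$-simplicial. For fixed $t$ the graph $F*G$ can be constructed in polynomial time, and it has the following properties.

1) $F*G$ is $t$-simplicial. If the back-degrees of $F$ are at most $p$, then those of $F*G$ are at most $p+t$.

2) $\chi(F*G)\leq\max\{\chi(G),\chi(F)+1\}$.

3) If $\chi(F)\geq m\geq 1$ and $\chi(G)>t(m+t-1)$, then $\chi(F*G)\geq m+t$.
\end{lemma}
\begin{proof}
There are at most $|V(W(G))|^t$ copies of $F$, so the construction is polynomial by Lemma~\ref{L:unfold}.

The vertices of $W(G)$ keep their back-neighborhoods, which have size at most $t$. Consider a vertex of $F_X$, where $X=\{x_1,\dots,x_t\}$, and let $Q_1\cup\dots\cup Q_t$ be its back-neighborhood in $F_X$, each $Q_i$ being a clique. Its back-neighborhood in $F*G$ is the union of the $t$ cliques $Q_i\cup\{x_i\}$. This proves 1).

Let $k=\max\{\chi(G),\chi(F)+1\}$. Take a $k$-coloring of $G$ and give each vertex of $W(G)$ the color of its label. Each set $X$ used in the construction then has only one color, so $F_X$ can be colored with the other $k-1$ colors. There are no edges between different copies, and 2) follows.

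For 3), suppose that $F*G$ is colored with at most $K=m+t-1$ colors. By Lemma~\ref{L:label} there is a set $X$ of $t$ vertices of $W(G)$ with the same label and pairwise different colors. None of these colors occurs in $F_X$. Thus $F$ is colored with at most $K-t=m-1$ colors, a contradiction. \qed
\end{proof}

\section{How Good Can an Approximation Algorithm Be?}

Lemma~\ref{L:step} is enough to determine the approximation threshold. For $t\geq2$ let $\ell=\ell(t)$ be the smallest integer $\ell\geq3$ such that
\[
\binom{j}{\lfloor j/2\rfloor}>t^2j\quad\mbox{for all } j>\ell.
\]
The binomial coefficient is at least $2^j/(j+1)$, so $\ell=O(\log t)$. For example, $\ell(2)=6$.

\begin{theorem}\label{T:threshold}
Let $t\geq2$ and $k>\ell(t)$. It is NP-hard to distinguish $t$-simplicial ordered graphs with $\chi\leq k$ from those with $\chi\geq t(k-\ell)+\ell$.
\end{theorem}
\begin{proof}
Given an instance of SAT, use Theorem~\ref{T:wz} to compute a graph $G_j$ for each $j=\ell+1,\dots,k$. If the instance is satisfiable, then $\chi(G_j)\leq j$ for all $j$. Otherwise $\chi(G_j)\geq\binom{j}{\lfloor j/2\rfloor}>t^2j$ for all $j$.

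Let $F_\ell$ be the complete graph on $\ell$ vertices, and let $F_j=F_{j-1}*G_j$ for $j=\ell+1,\dots,k$. By Lemma~\ref{L:step} the graph $F_k$ is $t$-simplicial and is constructed in polynomial time. In the satisfiable case, part 2) of that lemma gives $\chi(F_j)\leq j$ by induction.

In the unsatisfiable case put $m_j=t(j-\ell)+\ell$. We have $\chi(F_\ell)=m_\ell$. If $\chi(F_{j-1})\geq m_{j-1}$, then part 3) applies, because
\[
t(m_{j-1}+t-1)<tm_j\leq t^2j<\chi(G_j),
\]
and it gives $\chi(F_j)\geq m_{j-1}+t=m_j$. Hence $\chi(F_k)\geq t(k-\ell)+\ell$. \qed
\end{proof}

The lower bound of Theorem~\ref{T:threshold} differs from $t(k-1)+1$ by $(t-1)(\ell-1)=O(t\log t)$, which does not depend on $k$.

\begin{corollary}\label{C:ratio}
Let $t\geq2$, $0<\varepsilon<1$ and $c\geq0$ be constants. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm colors every $t$-strong graph $G$ with at most $(t-\varepsilon)\chi(G)+c$ colors.
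\end{corollary}
\begin{proof}
Apply Theorem~\ref{T:threshold} with $k$ so large that $(t-\varepsilon)k+c<t(k-\ell)+\ell$. \qed
\end{proof}

The additive loss comes from starting the induction with a complete graph. To remove it we need a starting graph that is already tight, and the next section constructs one.

\section{The Case of Three Colors}

We look for $t$-simplicial graphs that are $3$-colorable in the yes-case and need $2t+1$ colors in the no-case. Lemma~\ref{L:label} forces only $t+1$ colors, since there each of the $t$ cliques of a back-neighborhood excludes one color. Now the cliques must be edges, and each of them must exclude two colors of its own. We first isolate the counting argument that achieves this.

\subsection{Extendable Patterns}

A \emph{pattern} is a graph whose vertices are pairs $(i,a)$, where $i\in\{0,1,2\}$ is called the \emph{part} and $a$ the \emph{color} of the vertex, and in which the two ends of every edge differ both in part and in color.

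For an integer $m\geq0$ we call a pattern $\Gamma$ \emph{$m$-extendable} if the following holds for each $i\in\{0,1,2\}$. Let $Z$ be any set of colors, and let $Y_1,\dots,Y_p$ be non-empty cliques of $\Gamma$ with no vertex in part $i$, where $p\geq0$ and
\[
|Z|+p\leq m.
\]
Then $\Gamma$ has a vertex $(i,a)$ with $a\notin Z$ that is adjacent to all vertices of $Y_1\cup\dots\cup Y_p$. Note that each $Y_h$ is a single vertex or an edge.

\begin{lemma}\label{L:pattern}
An $m$-extendable pattern has at least $2m+1$ different colors.
\end{lemma}
\begin{proof}
We use induction on $m$. For $m=0$, taking $Z=\emptyset$ and $p=0$ shows that the pattern has a vertex. Let $m\geq1$, let $\Gamma$ be $m$-extendable, and suppose that the set $C$ of its colors has at most $2m$ elements.

\emph{Case 1.} Each part $i$ has a color $z_i$ that occurs in no other part. Delete the three vertices $(i,z_i)$. The remaining pattern is $(m-1)$-extendable: to find a vertex in part $i$, add $z_i$ to the set $Z$ and use the $m$-extendability of $\Gamma$. It has $|C|-3\leq2m-3$ colors, while the induction hypothesis requires $2m-1$. This is a contradiction.

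\emph{Case 2.} Some part, say part $0$, has no such color. Then every color of $C$ occurs in part $1$ or in part $2$. Let $M$ be the graph on the vertex set $C$ in which two colors are adjacent if they are the colors of the ends of an edge of $\Gamma$ between parts $1$ and $2$.

Every color $b$ has degree at least $m$ in $M$. Indeed, assume by symmetry that $(1,b)$ is a vertex of $\Gamma$, and let $Z$ be the set of colors of its neighbors in part $2$. If $|Z|\leq m-1$, then extendability with this $Z$ and $Y_1=\{(1,b)\}$ gives a neighbor in part $2$ with a color outside $Z$, which is impossible.

So $M$ has at most $2m$ vertices and minimum degree at least $m$. It is a standard fact that a maximum matching $\mu$ of such a graph misses at most one vertex, and we recall the proof. If $\mu$ missed two vertices $b$ and $b'$, then $|\mu|\leq m-1$ and all neighbors of $b$ and $b'$ would be matched. At least $2m$ edges leave $\{b,b'\}$, so three of them would end in the same edge of $\mu$. Two of these three are disjoint, and they could replace that edge and enlarge $\mu$.

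Adding one edge at the missed vertex, if there is one, we cover $C$ by $p=\lceil|C|/2\rceil\leq m$ edges of $M$. Let $Y_1,\dots,Y_p$ be edges of $\Gamma$ between parts $1$ and $2$ that give rise to them. By extendability with $Z=\emptyset$, some vertex $(0,a)$ is adjacent to all vertices of $Y_1\cup\dots\cup Y_p$. But every color of $C$ occurs in this union, so $(0,a)$ has a neighbor of color $a$. This contradicts the definition of a pattern. \qed
\end{proof}

\subsection{Unfolding a Product with a Triangle}

For a graph $G$ let $G^{\triangle}$ be the Cartesian product of $G$ and a triangle. Its vertices are the pairs $(v,i)$ with $v\in V(G)$ and $i\in\{0,1,2\}$. The vertex $(v,i)$ is adjacent to $(v,j)$ for $j\neq i$, and to $(u,i)$ for every neighbor $u$ of $v$. Let $S(G)$ be the unfolding of $G^{\triangle}$ with $s=2$ and $T=12t^2+1$.

\begin{theorem}\label{T:base}
The ordered graph $S(G)$ is $t$-simplicial and has back-degrees at most $2t$. If $\chi(G)\leq3$, then $\chi(S(G))\leq3$. If $\chi(G)>72t^3$, then $\chi(S(G))=2t+1$.
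\end{theorem}
\begin{proof}
If $\varphi$ is a coloring of $G$ with colors $0,1,2$, then $(v,i)\mapsto(\varphi(v)+i)\bmod3$ is a coloring of $G^{\triangle}$. So the first two claims follow from Lemma~\ref{L:unfold}, and so does the bound $\chi(S(G))\leq2t+1$. It remains to show that a coloring of $S(G)$ with the colors $1,\dots,2t$ yields a coloring of $G$ with at most $72t^3$ colors.

Fix such a coloring. For $v\in V(G)$ and $1\leq r\leq T$ define a graph $\Gamma_r(v)$ as follows.
\begin{itemize}
\item The pair $(i,a)$ is a vertex if $U_r$ has a vertex with label $(v,i)$ and color $a$.
\item The vertices $(i,a)$ and $(j,b)$ are adjacent if $U_r$ has an edge with one end of label $(v,i)$ and color $a$, and the other end of label $(v,j)$ and color $b$.
\end{itemize}
Adjacent vertices of $U_r$ have different labels and different colors, so $\Gamma_r(v)$ is a pattern. It is a subgraph of $\Gamma_{r+1}(v)$. Its total number of vertices and edges is positive and at most
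\[
3\cdot2t+3\cdot2t(2t-1)=12t^2.
\]
Therefore there is an index $r=r(v)\in\{1,\dots,12t^2\}$ with $\Gamma_r(v)=\Gamma_{r+1}(v)$. Denote this pattern by $\Gamma$.

We claim that some vertex of $\Gamma$ is a vertex of $\Gamma_r(u)$ for no neighbor $u$ of $v$ in $G$. Suppose the contrary. We show that $\Gamma$ is then $t$-extendable, which is impossible by Lemma~\ref{L:pattern}, as $\Gamma$ has at most $2t$ colors.

Let $i$, $Z$ and $Y_1,\dots,Y_p$ be as in the definition of extendability, with $|Z|+p\leq t$. For each $Y_h$ choose a vertex or an edge $X_h$ of $U_r$ that gives rise to it. The labels in $X_h$ have the form $(v,j)$ with $j\neq i$. For each $z\in Z$ such that $(i,z)$ is a vertex of $\Gamma$, our assumption provides a vertex $x_z$ of $U_r$ with color $z$ and label $(u,i)$, where $u$ is a neighbor of $v$. Let $X$ consist of the sets $X_h$ and the vertices $x_z$. It is a union of at most $t$ cliques of size at most $2$, and all its labels are adjacent to $(v,i)$ in $G^{\triangle}$.

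Hence $U_{r+1}$ has a vertex $y$ with label $(v,i)$ that is joined to all of $X$. Let $a$ be its color. Then $(i,a)$ is a vertex of $\Gamma_{r+1}(v)=\Gamma$, and it is adjacent there to all vertices of $Y_1\cup\dots\cup Y_p$. If $a$ belonged to $Z$, then $x_a$ would have been chosen, and it would be a neighbor of $y$ with the same color. So $a\notin Z$. This shows that $\Gamma$ is $t$-extendable and proves the claim.

Now for each $v$ choose a vertex $(i(v),a(v))$ as in the claim, and give $v$ the color $(r(v),i(v),a(v))$. If adjacent vertices $u$ and $v$ had the same color $(r,i,a)$, then $(i,a)$ would be a vertex of $\Gamma_r(u)$, contrary to the choice made for $v$. Thus $G$ is colored with at most $12t^2\cdot3\cdot2t=72t^3$ colors. \qed
\end{proof}

\section{The Exact Bound}

We now combine the two constructions.

\begin{algorithm}\caption{Reducing arbitrary graphs to $t$-simplicial graphs.}\label{A:reduce}
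\begin{enumerate}
\item Input: a graph $G$ and integers $t\geq2$, $k\geq3$
\item $F_3\leftarrow S(G)$
\item For $j=4,\dots,k$ do: $F_j\leftarrow F_{j-1}*G$
\item Output $F_k$
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{T:reduce}
For fixed $t\geq2$ and $k\geq3$, Algorithm~\ref{A:reduce} runs in polynomial time and outputs a $t$-simplicial ordered graph $F_k$ with the following properties.

1) If $\chi(G)\leq3$, then $\chi(F_k)\leq k$.

2) If $\chi(G)>\max\{72t^3,\,t^2(k-1)\}$, then $\chi(F_k)=t(k-1)+1$.
\end{theorem}
\begin{proof}
The running time is polynomial by Lemmas~\ref{L:unfold} and~\ref{L:step}. We show by induction on $j=3,\dots,k$ that $F_j$ is $t$-simplicial with back-degrees at most $t(j-1)$, that $\chi(F_j)\leq j$ in case 1), and that $\chi(F_j)\geq t(j-1)+1$ in case 2).

For $j=3$ this is Theorem~\ref{T:base}. For $j>3$ the first two statements follow from parts 1) and 2) of Lemma~\ref{L:step}. For the third, apply part 3) with $m=t(j-2)+1$. This is allowed, since $t(m+t-1)=t^2(j-1)<\chi(G)$, and it gives $\chi(F_j)\geq t(j-1)+1$.

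Finally, the bound on the back-degrees gives $\chi(F_k)\leq t(k-1)+1$. \qed
\end{proof}

Together with Theorem~\ref{T:three} this proves our main result.

\begin{theorem}\label{T:exact}
For all fixed $t\geq2$ and $k\geq3$ it is NP-hard to distinguish $t$-simplicial ordered graphs with $\chi\leq k$ from those with $\chi=t(k-1)+1$.
\end{theorem}

The use of Theorem~\ref{T:three} cannot be avoided here, because the case $k=3$ of Theorem~\ref{T:exact}, taken for all $t$, implies it.

\begin{corollary}\label{C:dichotomy}
Fix $t\geq1$ and $K\geq k\geq1$. The problem of coloring a $k$-colorable $t$-strong graph with $K$ colors is solvable in polynomial time if $k\leq2$ or $K>t(k-1)$. In all other cases it is NP-hard.
\end{corollary}
\begin{proof}
For $k\leq2$ the graph is bipartite and can be colored optimally. For $K>t(k-1)$ apply Theorem~\ref{T:greedy}. In the remaining cases $k\geq3$ and $k\leq K\leq t(k-1)$, which forces $t\geq2$, so Theorem~\ref{T:exact} applies. \qed
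\end{proof}

\section{Returning to Link-graphs}

We close by relating the results to the graphs of~\cite{tonoyan}. Let $L$ be a set of links in a metric space with distance $d$. A link $v$ has a sender $s_v$, a receiver $r_v$ and length $l_v=d(s_v,r_v)$. For $q\geq1$, two links $v$ and $w$ are adjacent in $D_q(L)$ if
\[
\min\{d(s_v,r_w),d(s_w,r_v)\}\leq q\sqrt{l_vl_w}.
\]
They are adjacent in $B_q(L)$ if some node of $v$ is within distance $q\sqrt{l_vl_w}$ of some node of $w$. Coloring these graphs means splitting $L$ into sets that are $q$-independent with respect to the mean power assignment, in the directed and the bidirectional model respectively.

\begin{lemma}\label{L:links}
For every $q\geq1$ and every ordered graph $F$ there is a set $L$ of links in a finite metric space such that $B_q(L)=D_q(L)=F$ and the lengths decrease along the order of $F$.
\end{lemma}
\begin{proof}
Let the vertices of $F$ be $1,\dots,n$ in this order, and put $l_v=2-v/n$. For $v\neq w$ let all four distances between a node of $v$ and a node of $w$ be $q$ if $v$ and $w$ are adjacent, and $2q$ otherwise.

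Three nodes from three different links have distances in $\{q,2q\}$. If two of the three nodes belong to the same link $v$, the distances are $l_v,D,D$ with $l_v<2\leq2D$. So the triangle inequality holds. Since $q\leq q\sqrt{l_vl_w}<2q$, both link-graphs are equal to $F$. \qed
\end{proof}

\begin{corollary}
For every fixed rational $q\geq1$, Theorems~\ref{T:threshold} and~\ref{T:exact} hold for the graphs $B_q(L)$ and $D_q(L)$ of link sets in general metric spaces, even when the longer neighbors of each link are covered by $t$ cliques.
\end{corollary}

The metrics of Lemma~\ref{L:links} have unbounded doubling dimension, so link-graphs in fading metrics may well admit better colorings. Our results show that, unless $\mathrm{P}=\mathrm{NP}$, any guarantee better than (\ref{E:greedy}) for $\chi\geq3$ has to use more about these graphs than the fact that they are $t$-strong.

\end{document}
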